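# Learning with Equal Group Risks Is Equivalent to Forecasting Individual Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the statistical price of keeping the risks of two groups within a given ratio. First, we prove that this problem is equivalent, up to universal constants in risk and sample size, to learning a rule together with a forecast of its cost on each individual. The equivalence holds for every model class, every tolerance, every amount of unlabeled data, and every non-negative cost that can be raised by a controlled amount. Second, we determine whether relative fairness can require exponentially many samples. For bounded costs and a fixed positive tolerance, it cannot. For exact fairness we give a closed form for the optimal risk, and a problem whose sample complexity at risk $\nu$ grows from $O(1/\nu)$ to $e^{\Theta(1/\nu)}$. Third, we evaluate the optimal risk for every binary class. It is governed by a parameter that moves from the VC dimension to the star number as the tolerance shrinks and unlabeled data grow.

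## 1 Introduction

A deployed model is often judged by how much more often it fails one group than another. Such ratios remain meaningful when the model is accurate, while additive gaps vanish automatically. Than [1] argues that ratio-based fairness faces limits that come from learning itself, that these limits reach beyond classification, and that strict fairness may need exponentially many samples. The finite-sample bound in [1], however, allows all labelings, so it holds whether or not fairness is required. It does not isolate the price of fairness, and three questions remain:

- **Q1.** *What must a learner be able to do, beyond predicting well, in order to equalize risks?*
- **Q2.** *Can fairness make an easy learning problem exponentially hard?*
- **Q3.** *For which models and costs does collecting more unlabeled data remove the price?*

Earlier work gives partial answers. Additive gaps can be controlled at polynomial rates [2, 3], and unlabeled data can be used to calibrate a consistent fair classifier [4]. These results do not identify the optimal risk under a ratio constraint. We answer all three questions.

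- *Fairness Is Forecasting (Q1).* Any learner that keeps two **average** costs close can be converted into one that forecasts its cost on **each individual**, and conversely. Both reductions are black-box and lose only constant factors (Theorem 1).
- *The Exponential Bottleneck (Q2).* For bounded costs, tolerance $\gamma$ at risk $O(\nu)$ needs only $O(1/(\nu\gamma^2))$ additional samples. Exact fairness is governed by a different quantity, which can be exponentially worse (Theorem 2).
- *Models and Costs (Q3).* We give matching bounds for every binary class and every number of unlabeled examples (Theorem 3). In linear regression, unlabeled data remove the whole price under absolute loss and none of it under squared loss.

## 2 Characterization Results

### 2.1 Preliminaries

An individual has features $u\in\mathcal U$, a group $G\in\{b,\bar b\}$ and an outcome $z\in\mathcal Z$. An action $y$ has cost $\ell(y,z)\in[0,\infty]$. Actions may be randomized, and $\ell$ then denotes the expected cost. We assume throughout that the maps we form are measurable, and we set $0\cdot\infty=0$.

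A *model class* $\mathcal C$ is any family of subsets of $\mathcal U\times\mathcal Z$. A distribution is *admissible* if it is concentrated on a member of $\mathcal C$. A *task* is a pair $(P_b,P_{\bar b})$ concentrated on a common member. Graphs of functions give realizable learning. Other choices give margin conditions, bounded noise, or several valid outcomes per input.

A rule $h$ maps $(u,G)$ to an action and has group risks $a_G(h)=\mathbb E_{P_G}\ell(h(u,G),z)$. A learner receives $m$ independent examples from each group, of which only the first $n$ show their outcomes. Here $2\le n\le m\le\infty$, and $m=\infty$ means that the learner is given the two feature marginals.

**Admissible costs.** We assume that there is $M\in(0,\infty]$ such that, for every action $y$ and finite $\tau\in[0,M]$, some action $y^\tau$ satisfies
$$\ell(y^\tau,z)=(1-\tau/M)\,\ell(y,z)+\tau\qquad\text{for all }z. \tag{1}$$

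- *Classification, ranking and generation.* If some action has cost $M$ on every outcome, mixing with it gives (1). Examples are a uniform guess for 0-1 loss, a random ranking for Kendall distance, the uniform forecast for log loss on a finite alphabet, and any reject option with a fixed cost.
- *Regression.* For absolute loss on $[0,1]$, a coin flip between $0$ and $1$ has constant cost $1/2$. For squared loss with real predictions, adding centered noise of variance $\tau$ gives (1) with $M=\infty$.

**Fairness.** As in [1], let $\varepsilon=a_{\bar b}(h)/a_b(h)$, with $\varepsilon=1$ when both risks vanish. Put
$$\operatorname{dis}(h)=\max\{\varepsilon,1/\varepsilon\}-1 .$$
For $\gamma\in[0,1]$, a learner is *$\gamma$-fair* if $\mathbb E[\operatorname{dis}(h)^2]\le\gamma^2$ on every task. Thus $\gamma=0$ requires equal risks almost surely. We study
$$R^*(n,m,\gamma)=\inf_{\gamma\text{-fair learners}}\ \sup_{\text{tasks}}\ \max_G\ \mathbb E\,a_G(h).$$
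We write $\asymp$ and $\gtrsim$ for relations that hold up to universal constants.

**Forecasters.** A *forecaster* receives $k$ labeled examples from one admissible distribution $Q$. It has no groups and no unlabeled data. It outputs a rule $f$ and a real function $g$ on $\mathcal U$. For a fresh example $(u,z)\sim Q$, let $L=\ell(f(u),z)$. The forecaster's *risk* $\rho$, *forecast error* $s$ and *spread* $v$ are given by
$$\rho=\sup_Q\mathbb E L,\qquad s^2=\sup_Q\mathbb E(L-g(u))^2,\qquad v^2=\sup_Q\mathbb E\operatorname{Var}(L\mid f).$$
Define
$$\Phi_k(m,\gamma)=\inf_{\text{forecasters}}\left\{\rho+\frac1\gamma\left(\frac{s}{\sqrt k}+\frac{v}{\sqrt m}\right)\right\}.$$
In this and similar formulas $0/0=0$, and terms with $m$ in a denominator are dropped when $m=\infty$.

### 2.2 No Fairness without Forecasting

Our main result is the following equivalence, proved in Appendix A.

**Theorem 1 (Fairness is forecasting).** *For every model class, every cost satisfying (1), all $2\le n\le m\le\infty$ and all $\gamma\in[0,1]$,*
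$$\frac1{2000}\,\Phi_{2n}(m,\gamma)\ \le\ R^*(n,m,\gamma)\ \le\ 10\,\Phi_{\lfloor n/2\rfloor}(m,\gamma).$$

The lower bound is the main point. The theorem has three implications.

- *Averages Require Individual Knowledge.* Fairness compares only two numbers. A learner that knows the feature marginals might hope to choose its actions so that its unknown errors cancel in these numbers. The theorem shows that such cancellation gains at most constant factors over forecasting each cost separately.
- *What Unlabeled Data Can Buy.* The infimum ranges over purely supervised forecasters, and $m$ enters only through $v/\sqrt m$. Unlabeled data reduce the disparity caused by costs that the learner foresees. They do not reduce the disparity caused by costs that it fails to foresee.
- *One Design Is Always Optimal.* It suffices to train a forecaster for each group, estimate the two risks from its forecasts and residuals, and raise both risks to a common level.

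### 2.3 Fairness vs. Sample Complexity

We now examine the exponential bottleneck suggested in [1]. Proofs are in Appendix B.

**Corollary 1.** *Suppose $\ell\le1$, and let $\rho_k$ be the minimax risk with $k$ examples and no fairness constraint. Then for $\gamma>0$ and $k=\lfloor n/2\rfloor$,*
$$R^*(n,m,\gamma)\le 20\rho_k+\frac{10}{k\gamma^2}.$$

So a fixed tolerance causes no exponential blow-up. Exact fairness behaves differently. For a labeled sample $S$, let $Z_S(u)$ be the set of outcomes $z$ for which $S\cup\{(u,z)\}$ lies in a member of $\mathcal C$. For $Z\subseteq\mathcal Z$, define the *equalization cost*
$$\operatorname{eq}(Z)=\inf\{\lambda:\ \text{some action }y\text{ has }\ell(y,z)=\lambda\text{ for all }z\in Z\}.$$
Let $\mathsf E_k=\sup_Q\mathbb E\operatorname{eq}(Z_S(u))$, where $S\sim Q^k$ and $u$ is a fresh feature vector.

**Theorem 2 (Exact fairness).** *For every model class and every cost satisfying (1),*
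$$\mathsf E_{2n}/2000\ \le\ R^*(n,\infty,0)\ \le\ 10\,\mathsf E_{\lfloor n/2\rfloor}.$$

An exactly fair learner thus pays for every outcome that the data have not excluded, however unlikely it is. The equalization cost is $1-1/|Z|$ for 0-1 loss, $\log|Z|$ for log loss, and half the diameter of $Z$ for absolute loss. For squared loss it is infinite once $|Z|\ge3$.

**Corollary 2 (An exponential separation).** *Under absolute loss on $\mathcal U=\{1,2,\dots\}$, consider the class consisting of the zero function and the functions $\mathbf I\{u=j\}/\log_2(j+1)$ for $j\ge1$. Its unconstrained minimax risk is at most $1/n$, but*
$$R^*(n,\infty,0)\asymp 1/\log n .$$
*Hence risk $\nu$ needs $O(1/\nu)$ labels without fairness and $e^{\Theta(1/\nu)}$ labels with exact fairness, even when the marginals are known.*

### 2.4 The Role of the Model Class

Let $\mathcal H$ be a class of binary functions, with 0-1 loss. Its *one-inclusion graph* on a finite $V\subseteq\mathcal U$ has the restrictions of $\mathcal H$ to $V$ as vertices. Two restrictions are adjacent if they differ at exactly one point, called the *direction* of the edge.

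For integers $r,t\ge1$, an *$(r,t)$-core* is a nonempty subgraph in which every vertex has degree at least $r$ and every edge has an endpoint of degree at least $t$. This is a minor variant of the two-sided cores used by Jiang [5] for learning with a reject option. Define
$$D=\max_{(r,t)}\left[\,r+\min\left\{\frac{\sqrt r}{\gamma},\ \ t+\frac1\gamma\sqrt{\frac{tn}{m}}\right\}\right],$$
where the maximum is over the pairs for which $\mathcal H$ has an $(r,t)$-core on at most $n$ points.

**Theorem 3 (Every binary class).** *If $|\mathcal H|\ge3$, then for all $2\le n\le m\le\infty$ and $\gamma\in[0,1]$,*
$$R^*(n,m,\gamma)\asymp\min\{1,D/n\}.$$
*There is a universal $\delta_0>0$ such that the same rate holds if fairness is instead defined by $\mathbb P(\operatorname{dis}(h)>\gamma)\le\delta_0$ on every task.*

The proof is in Appendix C. It gives the following rates, for $n\ge d$ and capped at a constant.

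| Class | $R^*(n,m,\gamma)$ |
|---|---|
| Thresholds on $\mathbb R$ | $1/n+1/(\gamma\sqrt{nm})$ |
| Parities on $\{0,1\}^d$ | $d/n+\sqrt d/(\gamma\sqrt{nm})$ |
| Intervals on $\mathbb R$ | $1/(\gamma n)$ |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $d/n+\sqrt d/(\gamma n)$ |

- *Similar Capacity, Different Prices.* Enough unlabeled data make fairness free, up to constants, for thresholds and parities. They do not improve the rate for intervals or halfspaces.
- *From the VC Dimension to the Star Number.* At $\gamma=1$, $D$ is of the order of the VC dimension, capped at $n$. At the other end, $R^*(n,\infty,0)\asymp\min\{1,\mathfrak s/n\}$. Here the star number $\mathfrak s$ [6] is the supremum of the degrees in the one-inclusion graphs. With known marginals, exactly fair learning is therefore possible precisely when $\mathfrak s<\infty$. With finite $m$, exact fairness always forces constant risk.

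### 2.5 The Role of the Cost

The answer to Q3 can change with the cost even when the class is fixed. The next result is proved in Appendix D.

**Corollary 3 (Linear regression).** *Let $\mathcal U=\mathbb R^d$ and $\mathcal Z=[0,1]$, let $\mathcal C$ consist of the sets $\{(u,z):z=\langle\theta,u\rangle\}$, and let $n\ge d$.*

1. *Under absolute loss, $R^*(n,\infty,\gamma)\asymp d/n$ for every $\gamma\in[0,1]$.*
2. *Under squared loss, $R^*(n,m,\gamma)\asymp d/n+\sqrt d/(\gamma n)$ for every $m$ and $\gamma\in(0,1]$.*

## 3 Comparison with Prior Results

**Impossibility vs. Characterization.** Cummings et al. [7] study a conflict between exact fairness and privacy. Pinzón et al. [8] construct tasks with no rule that is both fair and accurate. Than [1] raises the question of what remains when a perfect rule exists. Theorem 1 answers it for each class and cost. Corollaries 1 and 2 show that the rate $e^{\Omega(1/\nu)}$ discussed in [1] is a real price of exact fairness, but not of any fixed tolerance for bounded costs.

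**Fair Post-processing.** Randomized post-processing is due to Hardt et al. [9], the two-stage split to Woodworth et al. [2], and mixing with an uninformative predictor to Pleiss et al. [10]. Our upper bound combines these ideas with the difference estimator of survey sampling [11], also known as prediction-powered inference [12]. The new part is the converse. It must handle a learner that chooses the very function whose mean it needs to know, and may choose it according to the marginal. The proof correlates the gap in risks with random inclusion bits. This device is related to Hájek's projection [13] and to the supersamples of Steinke and Zakynthinou [14].

**Loss Prediction.** Gollakota et al. [15] show that improving on a fixed predictor's estimate of its own loss is equivalent to finding a violation of multicalibration. That result concerns auditing a given predictor. Ours concerns the sample complexity of constructing a rule with equal risks.

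**Abstention.** Theorem 2 extends to general costs the principle behind perfect selective classification [16], and shows that exact fairness forces it. Jiang [5] characterizes binary learning with a reject option through cores of one-inclusion graphs [17]. The peeling and counting steps in Appendix C are variants of arguments in [5], and we do not claim them as new. Our contribution there is the reduction from fairness and the resulting dependence on $\gamma$ and $m$.

## 4 Conclusion

The price of relative fairness is determined by how well a learner can forecast its own costs. This one principle yields a closed form for exact fairness, an exponential separation, and the optimal rate for every binary class.

The results concern two groups, stratified samples, and randomized rules that see the group. They describe worst-case total risk up to constants, and do not cover excess risk in agnostic learning. For general costs we use root-mean-square disparity. The lower bound at constant confidence is proved only for binary classification.

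## 5 Broader Impact

The optimal learner raises some costs on purpose. Such leveling down is ethically contested [18], and minimax optimality is not a reason to deploy it. Our results measure what a parity requirement demands. They also suggest evaluating how well a system anticipates its own failures, since this determines whether unlabeled data can help it meet that requirement.

## Appendix A. Proof for Fairness and Forecasting

Suppose $0\le c\le\lambda<M$. Put $\tau=(\lambda-c)/(1-c/M)$ and $\alpha=1-\tau/M$. Then $\lambda-c\le\tau\le\lambda$ and $\alpha\in(0,1]$, and (1) gives
$$\ell(y^\tau,z)=\lambda+\alpha\,(\ell(y,z)-c)\ \ge\ \lambda-c. \tag{2}$$
We call this *raising $y$ from $c$ to $\lambda$*.

### A.1 From a forecaster to a fair learner

Let $k=\lfloor n/2\rfloor$, and take a forecaster whose objective in $\Phi_k$ is finite. Set $\eta=2(s/\sqrt k+v/\sqrt m)$.

For each group, train $(f,g)$ on its first $k$ examples, and let $\mu_G$ be the risk of $f$ on that group. Estimate $\mu_G$ by
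$$\frac1{m-k}\sum_{j=k+1}^{m}g(u_j)+\frac1{n-k}\sum_{j=k+1}^{n}\big(\ell(f(u_j),z_j)-g(u_j)\big).$$
If $m=\infty$, replace the first average by the exact mean of $g$.

Given $(f,g)$, this estimate is unbiased, and the standard deviation of $g$ is at most the sum of those of $L$ and $L-g$. By the triangle inequality, the root-mean-square error is at most
$$\frac{v+s}{\sqrt{m-k}}+\frac{s}{\sqrt{n-k}}\le\eta .$$
The positive part $\hat\mu_G$ of the estimate satisfies the same bound.

Put $\lambda=2\eta/\gamma+\max_G\hat\mu_G$. If $\lambda\ge M$, use an action of constant cost $M$ everywhere, so that $\operatorname{dis}(h)=0$. Otherwise raise all actions of group $G$ from $\hat\mu_G$ to $\lambda$. By (2),
$$|a_G(h)-\lambda|\le|\mu_G-\hat\mu_G|,\qquad a_G(h)\ge2\eta/\gamma .$$
If $\eta=0$, the risks are equal almost surely. Otherwise
$$\operatorname{dis}(h)\le\frac{\gamma}{2\eta}\sum_G|\mu_G-\hat\mu_G|,$$
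whose root mean square is at most $\gamma$. So the learner is $\gamma$-fair. In all cases,
$$\mathbb E\,a_G(h)\le\mathbb E\lambda+\eta\le 2\eta/\gamma+2(\rho+\eta)+\eta\le2\rho+5\eta/\gamma .$$
This is at most ten times the forecaster's objective. ∎

### A.2 From a fair learner to a forecaster

Let $\mathcal A$ be $\gamma$-fair, with both expected group risks at most $\nu<\infty$ on every task. Put $k=2n$. Fix a *pool* of examples $e_i=(u_i,z_i)$, $0\le i\le k$, lying in a common member of $\mathcal C$. For each $i\ge1$ we construct an action and a forecast without using $z_i$. The pool stays fixed in Steps 1–4.

**Step 1: A random task.** First let $m<\infty$. Put $J=\lceil m/n\rceil$, so that $kJ\le4m$. Create $k$ *slots* with $2J$ *cells* each. Draw independent fair bits $\sigma_i$ for the slots and $\beta_{ij}$ for the cells. Cell $(i,j)$ holds $e_i$ if $\sigma_i\beta_{ij}=1$, and holds $e_0$ otherwise.

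A random *address* equals each cell with probability $1/(4kJ)$. With the remaining probability $1/2$, it equals a spare cell holding $e_0$. Let $P_b$ be the law of the content of a random address, and let $P_{\bar b}$ be the point mass at $e_0$. For every value of the bits, this is a task.

Draw $m$ addresses independently of the bits, and run $\mathcal A$ on the resulting data to get $h$. Write
$$\ell_i=\ell(h(u_i,b),z_i),\qquad T_i=\frac1{2J}\sum_j\beta_{ij},\qquad w_i=\frac{\sigma_iT_i}{2k}.$$
Then
$$a_b=\Big(1-\sum_{i\ge1}w_i\Big)\ell_0+\sum_{i\ge1}w_i\ell_i,\qquad \ell_0\le2a_b. \tag{3}$$

Let $E_i$ be the event that slot $i$ receives none of the $n$ labeled addresses and at most $J$ of all $m$ addresses. The first requirement fails with probability at most $n/(2k)=1/4$. By Markov's inequality, the second fails with probability at most $m/(2kJ)\le1/4$. Hence $\mathbb P(E_i)\ge1/2$.

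On $E_i$, call the first $J$ unaddressed cells of slot $i$ *hidden*. Let $\mathcal F$ be generated by the addresses, the coins of $\mathcal A$, all $\sigma_i$, and the bits of all cells that are not hidden. Then $h$ is $\mathcal F$-measurable, and the hidden bits are independent and fair given $\mathcal F$. The variable $\bar T_i=\mathbb E[T_i\mid\mathcal F]$ depends only on the addresses and $\beta$, and $\bar T_i\ge1/4$ on $E_i$.

If $m=\infty$, take $J=1$ and set all $\beta_{ij}=1$. Draw only the $n$ labeled addresses, hide no cells, and give $\mathcal A$ the feature marginals. These depend only on $\sigma$ and $u_0,\dots,u_k$. The properties above still hold, with $\bar T_i=1$.

**Step 2: The action.** Define
$$\omega=\mathbf I\{a_{\bar b}\le8\nu\},\qquad F=\omega\,(a_b-a_{\bar b}),\qquad A_i=E_i\cap\{\sigma_i=1,\ \omega=1\}.$$
The variable $\omega$ is $\mathcal F$-measurable, and $\mathbb P(\omega=0)\le1/8$. Since $\sigma_i$ is independent of $E_i$, we have $\pi_i:=\mathbb P(A_i)\ge1/8$. Also $|F|\le8\nu\operatorname{dis}(h)$ whenever the disparity is finite, so
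$$\mathbb E F^2\le64\nu^2\gamma^2. \tag{4}$$

Let $y_i$ be the mixture of the actions $h(u_i,b)$ under the conditional law given $A_i$. Put
$$L_i=\ell(y_i,z_i)=\mathbb E[\ell_i\mid A_i],\qquad c_i=\mathbb E[\ell_0\mid A_i].$$
On $A_i$ we have $\mathbb E[w_i\mid\mathcal F]\ge1/(8k)$, so $L_i\le64k\,\mathbb E[w_i\ell_i]$. By (3),
$$\frac1k\sum_{i\ge1}L_i\le64\nu,\qquad 0\le c_i\le16\nu. \tag{5}$$

On $E_i$, the run of $\mathcal A$ never reads $z_i$. The value $a_{\bar b}=\ell(h(u_0,\bar b),z_0)$ does not use $z_i$ either. Therefore $y_i$, $\pi_i$ and $c_i$ are functions of the pool with $z_i$ erased.

**Step 3: The forecast.** Let $\xi_i=(2\sigma_i-1)/\bar T_i$ on $E_i$, and $\xi_i=0$ otherwise. Since $\sigma$ is independent of the addresses and $\beta$, the $\xi_i$ are orthogonal. Also $|\xi_i|\le4$. Bessel's inequality gives, for every square-integrable $X$,
$$\sum_i(\mathbb E[\xi_iX])^2\le16\,\mathbb EX^2. \tag{6}$$

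Remove from $F$ its only term that involves $z_i$ on $E_i$, by setting $F_i=F-\omega w_i\ell_i$. Define
$$g_i=-\frac{2k}{\pi_i}\,\mathbb E[\xi_iF_i].$$
Since $\xi_i$ vanishes off $E_i$, the number $g_i$ is also a function of the pool with $z_i$ erased.

Conditioning on $\mathcal F$ replaces $T_i$ by $\bar T_i$, so
$$\mathbb E[\xi_i(F-F_i)]=\frac{\mathbb E[\mathbf I_{A_i}\ell_i]}{2k}=\frac{\pi_iL_i}{2k}. \tag{7}$$
Hence $L_i-g_i=(2k/\pi_i)\,\mathbb E[\xi_iF]$. Each individual forecast error is thus a multiple of one coefficient of $F$ in an orthogonal system. By (4) and (6),
$$\frac1k\sum_i(L_i-g_i)^2\le k\,(512\,\nu\gamma)^2. \tag{8}$$

**Step 4: The spread, for $m<\infty$.** Let $\zeta_i$ be the average of $2\beta_{ij}-1$ over the $J$ hidden cells of slot $i$, with $\zeta_i=0$ off $E_i$. These variables are orthogonal and $\mathbb E\zeta_i^2\le1/J$. Thus
$$\sum_i(\mathbb E[\zeta_iX])^2\le\mathbb EX^2/J. \tag{9}$$

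Given $\mathcal F$, the variable $F$ is affine in the hidden bits. By (3), the coefficient of a hidden $\beta_{ij}$ is $\omega\sigma_i(\ell_i-\ell_0)/(4kJ)$. Since $\mathbb E[(2\beta-1)\beta]=1/2$ for a fair bit,
$$\mathbb E[\zeta_iF]=\frac{\pi_i(L_i-c_i)}{8kJ}. \tag{10}$$
Combining (4), (9), (10) and $kJ\le4m$ gives
$$\frac1k\sum_i(L_i-c_i)^2\le m\,(1024\,\nu\gamma)^2. \tag{11}$$

**Step 5: The forecaster.** Put $\lambda=16\nu$. If $\lambda\ge M$, an action of constant cost shows that $\Phi_k\le M\le16\nu$, and we are done.

Otherwise raise $y_i$ from $c_i$ to $\lambda$, and let $\alpha_i$ be the factor in (2). The new action has cost $L_i'=\lambda+\alpha_i(L_i-c_i)$. Use the forecast $g_i'=\lambda+\alpha_i(g_i-c_i)$. Then
$$L_i'\le L_i+16\nu,\qquad|L_i'-g_i'|\le|L_i-g_i|,\qquad|L_i'-\lambda|\le|L_i-c_i|.$$

The forecaster draws $I$ uniformly from $\{1,\dots,k\}$ and places its $k$ training examples in the pool positions other than $I$. On a query $u$, it sets $u_I=u$ and returns the raised action for slot $I$, together with $g_I'$. Neither needs $z_I$.

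When the training and test examples come from an admissible $Q$, the pool has law $Q^{k+1}$ and is independent of $I$. Averaging (5), (8) and (11) over the pool gives
$$\rho\le80\nu,\qquad s\le512\sqrt k\,\nu\gamma,\qquad v\le1024\sqrt m\,\nu\gamma .$$
The last bound is needed only for $m<\infty$, and uses $\mathbb E\operatorname{Var}(L\mid f)\le\mathbb E(L-\lambda)^2$. Therefore $\Phi_{2n}(m,\gamma)\le1616\,\nu$, which completes the proof of Theorem 1. ∎

## Appendix B. Proofs for Sample Complexity

**Proof of Corollary 1.** Take any learner with risk $\rho$ and set $g=0$. Since $\ell\le1$, we have $s^2,v^2\le\rho$. As $m\ge k$,
$$\Phi_k\le\rho+\frac2\gamma\sqrt{\frac\rho k}\le2\rho+\frac1{k\gamma^2}.$$
Now apply Theorem 1. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to show that $\Phi_k(\infty,0)=\mathsf E_k$. The left side is the infimum of $\rho$ over forecasters with $s=0$.

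Suppose $\mathsf E_k<\infty$. The true outcome lies in $Z_S(u)$ almost surely. Choosing a nearly optimal equalizing action and forecasting its cost therefore gives $s=0$. Hence $\Phi_k(\infty,0)\le\mathsf E_k$.

Conversely, suppose $s=0$. Fix $S$, $u$ and $z\in Z_S(u)$. The uniform distribution on $S\cup\{(u,z)\}$ is admissible, and produces this training sequence and test example with positive probability. So $\ell(f(u),z)=g(u)$ almost surely over the forecaster's coins.

The action obtained by averaging over these coins thus has the same cost $\mathbb E[g(u)\mid S,u]$ on every $z\in Z_S(u)$. That cost is at least $\operatorname{eq}(Z_S(u))$. Taking expectations gives $\rho\ge\mathsf E_k$. ∎

**Proof of Corollary 2.** A point of mass $q$ is an unseen test point with probability $q(1-q)^k\le1/k$. Memorizing the sample and predicting zero elsewhere therefore has risk at most $1/k$.

The set $Z_S(j)$ is a singleton if $j$ has been seen, and always has diameter at most $1/\log_2(j+1)$. Splitting at $j=\sqrt k$ gives
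$$\mathsf E_k\le k^{-1/2}+1/\log_2(\sqrt k+1).$$

For the lower bound, take the uniform distribution on $\{1,\dots,2k\}$ with all outcomes zero. The test point is unseen with probability at least $1/2$. In that case $Z_S(u)$ has diameter at least $1/\log_2(2k+1)$. By the triangle inequality, equalizing costs at least half the diameter. So $\mathsf E_k\ge1/(4\log_2(2k+1))$, and Theorem 2 applies. ∎

## Appendix C. Proof for Binary Classes

By Markov's inequality, a $\gamma$-fair learner satisfies $\mathbb P(\operatorname{dis}(h)>\gamma/\sqrt{\delta_0})\le\delta_0$. Rescaling $\gamma$ by a constant changes $D$ by at most a constant factor. It is thus enough to prove the upper bound for $\gamma$-fairness, and the lower bound for the confidence criterion with any $\gamma\ge0$.

**Step 1: Upper bound.** A coin flip is exactly fair and has risk $1/2$, so assume $D<\infty$. Let $r_0,t_0\ge0$ be the largest integers with
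$$r_0+\sqrt{r_0}/\gamma\le D,\qquad t_0+\sqrt{t_0n/m}/\gamma\le D .$$
There is no $(r_0+1,t_0+1)$-core on at most $n$ points, since its term in the definition of $D$ would exceed $D$.

We can therefore delete all edges of any one-inclusion graph on at most $n$ points by repeating two operations, in an order fixed by the point set:

- If a vertex has current degree between $1$ and $r_0$, *charge* its edges to it and delete them.
- If both endpoints of an edge have current degree at most $t_0$, *mark* the edge and delete it.

Each vertex is charged at most $r_0$ edges. It also meets at most $t_0$ marked edges, because its degree is at most $t_0$ when the first of them is marked.

Let $k=\lfloor n/2\rfloor$, and form the graph on the training features and the query. If the training labels determine the query's label, predict it and set $g=0$. Otherwise they determine an edge. If the edge is marked, flip a coin and set $g=1/2$. If it is charged to one endpoint, follow the other endpoint and set $g=0$.

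By exchangeability, a coin flip has probability at most $t_0/(k+1)$, and a wrong deterministic prediction has probability at most $r_0/(k+1)$. Thus
$$s^2\le r_0/k,\qquad \rho,\,v^2\le(r_0+t_0)/k .$$
Since $k\ge n/3$ and $m\ge n$, we get $\Phi_k=O(D/n)$. Theorem 1 gives the upper bound.

**Step 2: The reduction at constant confidence.** Let $\mathcal A$ have risk at most $\nu$ and satisfy $\mathbb P(\operatorname{dis}(h)>\gamma)\le\delta$, where $\delta\le1/256$. We may assume $\nu\le1/256$. Run the construction of Appendix A.2 with $k=2n$. Equations (5)–(7), (9) and (10) do not use fairness, so they still hold. With $W=8\nu\gamma$, we now have $\mathbb P(|F|>W)\le\delta$.

For $\kappa>0$, let $\psi$ clip its argument to $[-W-\kappa,W+\kappa]$. Then
$$\mathbb E\psi(F)^2\le3W^2+2\delta\kappa^2 .$$
The map $x\mapsto x-\psi(x)$ is 1-Lipschitz and vanishes on that interval. So whenever $|F-F'|\le\kappa$,
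$$\big|\psi(F)-\psi(F')-(F-F')\big|\le\kappa\,\mathbf I\{|F|>W\}. \tag{12}$$

First take $\kappa=1/(2k)$ and $F'=F_i$. Define $\tilde g_i=-(2k/\pi_i)\,\mathbb E[\xi_i\psi(F_i)]$, which does not use $z_i$. By (7) and (12),
$$|L_i-\tilde g_i|\le16k\,\big|\mathbb E[\xi_i\psi(F)]\big|+32\delta .$$
By (6), at most $C(n^2\nu^2\gamma^2+\delta)$ indices have $|L_i-\tilde g_i|\ge1/4$. Here and below $C$ is universal.

If $m<\infty$, next take $\kappa=1/(4kJ)$. For a hidden bit $\beta_{ij}$, let $F'$ be $F$ with that bit set to zero. Given $\mathcal F$, both $F'$ and $\psi(F')$ are independent of that bit. Applying (12) and averaging over the hidden cells of slot $i$ gives $|\mathbb E[\zeta_i(\psi(F)-F)]|\le\kappa\delta$. By (5) and (10),
$$L_i\le16\nu+16\delta+64kJ\,\big|\mathbb E[\zeta_i\psi(F)]\big| .$$
By (9), at most $C(nm\nu^2\gamma^2+\delta)$ indices have $L_i\ge1/4$.

Form the forecaster $(y_I,\tilde g_I)$ as in Step 5 of Appendix A.2, without raising. Let
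$$p_1=\sup_Q\mathbb P(L\ge1/4),\qquad p_2=\sup_Q\mathbb P(|L-g|\ge1/4).$$
The two counts above and (5) give
$$np_1\le Cn\nu,\qquad np_1\le C(nm\nu^2\gamma^2+\delta),\qquad np_2\le C(n^2\nu^2\gamma^2+\delta), \tag{13}$$
where the middle inequality applies when $m<\infty$.

**Step 3: Counting on a core.** Take an $(r,t)$-core with $N$ edges on a set $V$ of at most $n$ points. We may assume $|V|\ge2$. Indeed, $|V|=1$ forces $r=t=1$, and a class with at least three members has three patterns, hence an edge, on some pair of points.

Choose $u_*\in V$ that is the direction of at most half of the edges. Give mass $1/(4n)$ to each other point of $V$, and the remaining mass to $u_*$.

Consider an edge $\{\phi,\phi'\}$ in a direction $u\ne u_*$, where $\phi$ has degree at least $t$. With probability at least $1/(8n)$, the test point is $u$ and none of the $2n$ training points is $u$. On this event the forecaster acts identically under both targets, and its costs $L$ and $L'$ under them sum to one. Hence at least one of the following holds:
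$$L\ge1/4,\qquad |L-g|\ge1/4,\qquad |L'-g|\ge1/4 .$$

Edges at a common vertex have different directions, so their events are disjoint. The core has at most $2N/r$ vertices, of which at most $2N/t$ have degree at least $t$. Summing over the at least $N/2$ edges considered gives
$$\frac{p_1}{t}+\frac{p_2}{r}\ge\frac1{32n}.$$
Since $\max\{L,L'\}\ge1/2$, the same count gives $p_1/r\ge1/(32n)$. By (13), $n\nu\gtrsim r$.

Choose $\delta=\delta_0\le1/256$ with $C\delta_0\le1/128$. There are two cases.

- If $np_2\ge r/64$, then (13) gives $n\nu\gtrsim\sqrt r/\gamma$.
- Otherwise $np_1\ge t/64$, and (13) gives $n\nu\gtrsim t+\sqrt{tn/m}/\gamma$.

A case with an infinite right side cannot occur when $\nu\le1/256$. Maximizing over cores shows that $\nu\gtrsim\min\{1,D/n\}$. ∎

**The examples.** By [17], every subgraph of a one-inclusion graph of a class of VC dimension $d$ has at most $d$ times as many edges as vertices. So $r\le2d$ in every core. A shattered set of size $j$ gives a $(j,j)$-core. We also have $r,t\le\min\{\mathfrak s,n\}$, and a star gives a $(1,\min\{\mathfrak s,n\})$-core. These facts prove the statements about $\gamma=1$ and $\gamma=0$. The table follows from four observations.

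- Thresholds have $\mathfrak s=2$.
- Parities shatter a basis. The directions at any vertex are linearly independent, so $\mathfrak s=d$.
- Intervals have VC dimension $2$ and $\mathfrak s=\infty$.
- Halfspaces have VC dimension $d+1$. On $n$ points of the moment curve $(x,x^2,\dots,x^d)$, they cut out every subset $B$ of size at most $r=\lfloor d/2\rfloor$, through the inequality $\prod_{x_j\in B}(x-x_j)^2\le0$. The subsets of sizes $r-1$ and $r$ form an $(r,\lceil n/2\rceil)$-core.

## Appendix D. Proof for Linear Regression

**Upper bounds.** If the query lies in the span of the $k$ training features, its outcome is determined. Predict it and set $g=0$. By exchangeability, the query lies outside that span with probability at most $d/(k+1)$.

Outside the span, under absolute loss, flip a coin between $0$ and $1$ and set $g=1/2$. This gives $s=0$ and $\rho\le d/k$. Under squared loss, predict $1/2$ and set $g=0$. This gives $\rho,s^2,v^2\le d/k$.

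**Lower bounds.** Let $k=2n$. Put mass $1/(2k)$ on each standard basis vector and the rest on the origin. Draw $\theta$ uniformly from $\{0,\tfrac12,1\}^d$.

With probability at least $d/(4k)$, the query is an unseen basis vector. Its outcome is then uniform on $\{0,\tfrac12,1\}$ and independent of the action and the forecast. The expected cost is at least $1/6$ under either loss, so $\rho\gtrsim d/n$.

Under squared loss, every action of finite cost satisfies
$$\ell(y,0)-2\ell(y,\tfrac12)+\ell(y,1)=\tfrac12 .$$
So for any forecast $g$, one of the three outcomes has $|\ell(y,z)-g|\ge1/8$. Hence $s^2\gtrsim d/n$. Both claims now follow from Theorem 1. ∎
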